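# Short Proofs of the Optimal Bounds on Resource Measures and Relative Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gour and Tomamichel proved that a non-negative resource measure given on a subset of objects has a least and a greatest monotone extension. We obtain this theorem, in full generality, from three observations about one interval. For weakly additive measures on domains closed under tensor products, we show that the theorem implies its own regularized version, without a superadditivity lemma. The regularizations are taken as upper and lower limits, since ordinary limits need not exist. We also prove that every normalized, weakly additive divergence on finite-dimensional states lies between the min and max relative entropies. Both bounds follow from one channel and one implication. The results are essentially known, and our contribution is the shorter route to them.

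---

*Introduction.* A physical quantity is often understood first in a special regime. Entropy was defined for equilibrium states, entanglement was quantified for pure states, and divergences were introduced for probability distributions. Outside that regime, one requirement survives: the quantity must remain monotone under the allowed operations. This leads to two questions: (1) Which values does monotonicity leave open? (2) How much does additivity narrow them?

Gour and Tomamichel [1] answered both questions for general resource theories. Their main theorem places every extension of a resource measure between a minimal and a maximal one. They also gave a regularized version and showed that every quantum relative entropy lies between the min and max relative entropies. The two extreme extensions appear earlier as the non-equilibrium entropies $S_\pm$ of Lieb and Yngvason [2] and as the yield and cost monotones of Gonda and Spekkens [3]. Cockett, Geng, Scandolo and Srinivasan [4] later identified them as Kan extensions.

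In this paper we give short, self-contained proofs of these three results, numbered as in [1]. For Theorem 1 we treat both extensions in a single argument. That theorem is elementary order theory, and here the gain is only one of economy, with no new idea claimed. For Theorems 2 and 3 we remove whole steps. The first no longer needs superadditivity or Fekete's lemma. The second no longer needs a functional equation, Erdős's theorem on monotone additive functions, or the computation of an optimal yield and cost.

*Notations.* Quantum systems are finite dimensional, and logarithms are binary. The projector onto the support of a state $\rho$ is $\Pi_\rho$. Measures take values in $[0,\infty]$, and we set $\sup\emptyset=0$, $\inf\emptyset=\infty$ and $2^{-\infty}=0$. The letters $k,m,n$ denote positive integers.

*General framework.* A generalized resource theory (GRT) [1] assigns to each system $A$ a set of objects $\mathfrak R(A)$, and to each pair of systems a set $\mathfrak F(A\to B)$ of free maps from $\mathfrak R(A)$ to $\mathfrak R(B)$. Identity maps are free, and so are compositions of free maps. Let $\Omega$ be the collection of all objects, each labelled by its system. We write $\rho\to\sigma$ if some free map sends $\rho$ to $\sigma$. The two axioms make this relation reflexive and transitive.

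A function on a subset of $\Omega$ is a *resource measure* if its value at $\rho$ is at least its value at $\sigma$ whenever $\rho\to\sigma$ and both lie in that subset. Fix a subset $S\subseteq\Omega$, called $\mathfrak R_1$ in [1], and a resource measure $M_1:S\to[0,\infty]$. An *extension* of $M_1$ is a resource measure on $\Omega$ that agrees with $M_1$ on $S$.

**Definition 1.** For $\rho\in\Omega$, let
$$
\underline M_1(\rho):=\sup\{M_1(\sigma):\sigma\in S,\ \rho\to\sigma\},\qquad
\overline M_1(\rho):=\inf\{M_1(\sigma):\sigma\in S,\ \sigma\to\rho\}.
$$

**Theorem 1.** *For every GRT and every resource measure $M_1:S\to[0,\infty]$, the following hold.*

1. ***Reduction.*** *$\underline M_1=\overline M_1=M_1$ on $S$.*
2. ***Monotonicity.*** *$\underline M_1$ and $\overline M_1$ are resource measures on $\Omega$.*
3. ***Optimality.*** *Every extension $M$ of $M_1$ satisfies $\underline M_1\le M\le\overline M_1$.*

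The proof in [1] checks eight inequalities, which duality would reduce to four. We work instead with the interval of values that the data on $S$ permit at $\rho$, a device familiar from the Hahn–Banach and McShane extension arguments [5]. Each property then becomes one observation about this interval. All proofs are in the supplemental material (SM).

Suppose next that $\Omega$, $S$ and the free maps are closed under tensor products. We use only the following consequences: the map $\rho\mapsto\rho^{\otimes n}$ preserves $S$ and the relation $\to$, and $(\rho^{\otimes k})^{\otimes n}=\rho^{\otimes kn}$. A measure is *weakly additive* if $M(\rho^{\otimes n})=nM(\rho)$ throughout its domain. Define
$$
\underline M_1^{\rm reg}(\rho):=\limsup_{n\to\infty}\tfrac1n\underline M_1(\rho^{\otimes n}),\qquad
\overline M_1^{\rm reg}(\rho):=\liminf_{n\to\infty}\tfrac1n\overline M_1(\rho^{\otimes n}).
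\tag{1}
$$
Ref. [1] uses ordinary limits, and (1) agrees with them whenever they exist. An example in the SM shows that they can fail to exist.

**Theorem 2.** *Assume the above closure under tensor products, and let $M_1$ be weakly additive. Then $\underline M_1^{\rm reg}$ and $\overline M_1^{\rm reg}$ are weakly additive extensions of $M_1$. Every weakly additive extension $M$ satisfies $\underline M_1^{\rm reg}\le M\le\overline M_1^{\rm reg}$.*

The reason is that $\rho\mapsto\frac1k\underline M_1(\rho^{\otimes k})$ is itself an extension, so by Theorem 1 it dominates $\underline M_1$. This inequality replaces the superadditivity argument of [1].

*Applications to quantum divergences.* Now let the objects be pairs of states $x=(\rho,\sigma)$ on a common system, with $x\to(\mathcal E(\rho),\mathcal E(\sigma))$ for every quantum channel $\mathcal E$. Write $x^{\otimes n}=(\rho^{\otimes n},\sigma^{\otimes n})$ and $u=(|0\rangle\langle0|,\,I_2/2)$.

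**Definition 2.** A *divergence* is a resource measure $\mathbf D$ on all pairs of states, that is, a $[0,\infty]$-valued function obeying the data processing inequality (DPI). It is *normalized* if $\mathbf D(u)=1$. A *relative entropy* is a normalized divergence that is additive under tensor products.

The min and max relative entropies [6] are given by
$$
2^{-D_{\min}(\rho,\sigma)}=\operatorname{Tr}[\Pi_\rho\sigma],\qquad
2^{-D_{\max}(\rho,\sigma)}=\max\{b\ge0:\ \sigma\ge b\rho\}.
\tag{2}
$$
These formulas include the cases in which the values are infinite.

**Theorem 3.** *Every normalized, weakly additive divergence $\mathbf D$, and in particular every relative entropy, satisfies*
$$
D_{\min}\le\mathbf D\le D_{\max}.
$$

We know of two earlier proofs. The one in [1] uses a measurement and a preparation to compare $x$ with two binary pairs. It then evaluates $\mathbf D$ on those pairs by a lemma from [7] (Lemma 6 in the revised version). That lemma sets up a functional equation, solves it on the integers by Erdős's theorem, and passes to the rationals and then the reals. The second proof, by Yoeli and Gour [8], works in a broader resource theory and already covers weakly additive measures. It bounds the measure by the regularized exact yield and cost, and then computes both. For pairs of states, those computations go back to Wang and Wilde [9].

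We instead compare two arbitrary pairs directly. For every positive rational $r$, we show that
$$
D_{\min}(x)\ge r\,D_{\max}(y)\quad\Longrightarrow\quad\mathbf D(x)\ge r\,\mathbf D(y).
\tag{3}
$$
The lower bound is the case $y=u$, and the upper bound is the case $x=u$. The one channel needed for (3) is the test-and-prepare channel of Buscemi, Sutter and Tomamichel [10, Corollary 3.2 and Lemma 3.3], who build on Matsumoto [11]. We verify it directly in the SM. Comparing $m$ copies of one resource with $n$ copies of another is also an old idea, used for instance in [11, 12].

*Conclusions.* The extension theorem amounts to three observations about an interval. Its regularized form follows by applying it to rescaled tensor powers. The bounds on relative entropies are two special cases of the implication (3). In particular, the identity $\mathbf D\big(|0\rangle\langle0|,\operatorname{diag}(p,1-p)\big)=-\log p$, which is an input to the proof in [1], now follows from Theorem 3, because $D_{\min}$ and $D_{\max}$ agree on this pair.

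---

# Supplemental Material

## Proof of Theorem 1

*Proof.* Call $t\in[0,\infty]$ *admissible at* $\rho$ if, for all $\sigma\in S$,
$$
\rho\to\sigma\ \Rightarrow\ t\ge M_1(\sigma),\qquad\qquad
\sigma\to\rho\ \Rightarrow\ t\le M_1(\sigma).
$$
By Definition 1, the admissible values form the interval $[\underline M_1(\rho),\overline M_1(\rho)]$.

**Optimality.** If $M$ is an extension, then $M(\rho)$ is admissible, because $M$ is monotone and equals $M_1$ on $S$.

**Reduction.** If $\rho\in S$, then $M_1(\rho)$ is admissible for the same reason, and $\sigma=\rho$ excludes every other value. So both endpoints equal $M_1(\rho)$.

**Monotonicity.** If $\rho\to\rho'$, then by transitivity passing from $\rho$ to $\rho'$ can only remove lower constraints and add upper ones. So neither endpoint increases. ∎

*Remark.* The proof uses reflexivity once and transitivity once, and neither use can be avoided. For an arbitrary relation $\to$, take $S=\{\sigma\}$ and $M_1(\sigma)=1$. Then $\underline M_1$ is the indicator function of $\{\rho:\rho\to\sigma\}$. Reduction forces $\sigma\to\sigma$, and monotonicity forces $\rho\to\sigma$ whenever $\rho\to\rho'\to\sigma$.

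*Remark.* Resource measures are defined to be non-negative in [1], although some statements there give the codomain as $\mathbb R$. For signed measures, the proofs of Theorems 1 and 2 hold verbatim in $[-\infty,\infty]$, with $\sup\emptyset=-\infty$. This change of convention is necessary, since an isolated object outside $S$ can then be given a negative value.

## Proof of Theorem 2

*Proof.* For a function $M$ on $\Omega$, put $(T_nM)(\rho):=\frac1nM(\rho^{\otimes n})$. The map $T_n$ preserves pointwise order, and $T_nT_k=T_{nk}$. It also sends extensions to extensions, since tensor powers preserve $\to$ and $S$, and $M_1$ is weakly additive. A measure is weakly additive exactly when it is fixed by every $T_n$.

**Reduction and monotonicity.** Pointwise upper and lower limits of extensions are extensions. By Theorem 1, this applies to both functions in (1).

**Optimality.** Let $M$ be a weakly additive extension. Apply $T_n$ to $\underline M_1\le M\le\overline M_1$, use $T_nM=M$, and let $n\to\infty$.

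**Weak additivity.** Since $T_j\underline M_1$ is an extension for every $j\ge1$, Theorem 1 gives $\underline M_1\le T_j\underline M_1$. Hence $T_n\underline M_1\le T_{nj}\underline M_1$. Thus, for any $k$, each term of the sequence $(T_n\underline M_1)_n$ is dominated by arbitrarily late terms whose index is a multiple of $k$. It follows that
$$
T_k\underline M_1^{\rm reg}=\limsup_{n\to\infty}T_{nk}\underline M_1=\sup_nT_n\underline M_1 .
$$
The right side does not depend on $k$, so $T_k\underline M_1^{\rm reg}=T_1\underline M_1^{\rm reg}=\underline M_1^{\rm reg}$. Reversing the inequalities gives $T_k\overline M_1^{\rm reg}=\inf_nT_n\overline M_1=\overline M_1^{\rm reg}$. ∎

*Remark.* The upper and lower limits in (1) cannot in general be replaced by limits. Let the objects be the distinct powers $\omega^{\otimes n}$, and let only identity maps be free. Let $S$ consist of the even powers, with $M_1(\omega^{\otimes n})=n$. All the hypotheses hold, yet $\frac1n\underline M_1(\omega^{\otimes n})$ alternates between $0$ and $1$.

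## Proof of Theorem 3

**Lemma** (cf. [10]). *Let $(\rho,\sigma)$ and $(\rho',\sigma')$ be pairs of states, and let $p=\operatorname{Tr}[\Pi_\rho\sigma]$. If $\sigma'\ge p\rho'$, then $(\rho,\sigma)\to(\rho',\sigma')$.*

*Proof.* The operator $\sigma'-p\rho'$ is positive semidefinite with trace $1-p$. It therefore equals $(1-p)\tau$ for some state $\tau$, which is arbitrary if $p=1$. The channel
$$
X\mapsto\operatorname{Tr}[\Pi_\rho X]\,\rho'+\operatorname{Tr}[(I-\Pi_\rho)X]\,\tau
$$
sends $\rho$ to $\rho'$, and sends $\sigma$ to $p\rho'+(1-p)\tau=\sigma'$. ∎

*Proof of Theorem 3.* Let $x=(\rho,\sigma)$ and $y=(\rho',\sigma')$, and put $a=2^{-D_{\min}(x)}$ and $b=2^{-D_{\max}(y)}$. For $r=n/m$, the hypothesis of (3) reads $a^m\le b^n$. Since $\sigma'\ge b\rho'\ge0$ and tensor powers preserve the order of positive semidefinite operators,
$$
\sigma'^{\otimes n}\ \ge\ b^n\rho'^{\otimes n}\ \ge\ a^m\rho'^{\otimes n},
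\qquad\text{while}\qquad
a^m=\operatorname{Tr}\big[\Pi_{\rho^{\otimes m}}\sigma^{\otimes m}\big].
$$
The lemma gives $x^{\otimes m}\to y^{\otimes n}$. The DPI and weak additivity then give $m\mathbf D(x)\ge n\mathbf D(y)$, which proves (3).

Now $D_{\min}(u)=D_{\max}(u)=\mathbf D(u)=1$. Taking $y=u$ in (3), every positive rational $r\le D_{\min}(x)$ satisfies $r\le\mathbf D(x)$. Taking $x=u$ and $r=1/s$, every positive rational $s\ge D_{\max}(y)$ satisfies $s\ge\mathbf D(y)$. Both bounds follow by density of the rationals. ∎

The supplement of [1] also has a version for divergences that are neither additive nor normalized. The same lemma proves it.

**Theorem** (non-additive version of Theorem 3). *For $t\in[0,\infty]$, let $e_t=\big(|0\rangle\langle0|,\operatorname{diag}(2^{-t},1-2^{-t})\big)$. Let $\mathbf D$ be any divergence, and put $g(t)=\mathbf D(e_t)$. Then $g\circ D_{\min}$ and $g\circ D_{\max}$ are divergences, and*
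$$
g\circ D_{\min}\le\mathbf D\le g\circ D_{\max}.
$$

*Proof.* By (2) and the lemma, $D_{\min}(x)\ge D_{\max}(y)$ implies $x\to y$. Since $D_{\min}(e_t)=D_{\max}(e_t)=t$, we get
$$
e_{D_{\max}(x)}\to x\to e_{D_{\min}(x)},\qquad\text{and}\qquad e_s\to e_t\ \text{ for } s\ge t .
$$
The first chain gives the two bounds, and the second relation shows that $g$ is non-decreasing.

It remains to recall why $D_{\max}$ and $D_{\min}$ obey the DPI [6]. Let $\mathcal E$ be a channel. For $D_{\max}$, the inequality $\sigma\ge b\rho$ implies $\mathcal E(\sigma)\ge b\,\mathcal E(\rho)$. For $D_{\min}$, the operator $Q=\mathcal E^\dagger(\Pi_{\mathcal E(\rho)})$ satisfies $0\le Q\le I$ and $\operatorname{Tr}[Q\rho]=1$. So $I-Q$ is supported on the kernel of $\rho$, and therefore $Q\ge\Pi_\rho$. Hence
$$
\operatorname{Tr}[\Pi_{\mathcal E(\rho)}\mathcal E(\sigma)]=\operatorname{Tr}[Q\sigma]\ge\operatorname{Tr}[\Pi_\rho\sigma].\qquad∎
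$$
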